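# Counting independent strings without a bound on their length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ and $K$ denote plain and prefix Kolmogorov complexity, and let $I(y:x)=C(x)-C(x\mid y)$. A set of strings is pairwise $\alpha$-independent if $I(y:x)\le\alpha$ for all distinct members $x,y$. Zimand proved that such a set of $n$-bit strings has at most $\mathrm{poly}(n)2^\alpha$ elements. We ask whether the length matters at all, and obtain the following answers.

- The largest pairwise $\alpha$-independent set, with no restriction on lengths or complexities, has size $\Theta(2^{\alpha+\kappa(\alpha)})$, where $\kappa(\alpha)=\max_{n\ge\alpha}K(\alpha\mid n)$.
- If each pair has to be independent in only one direction, the length does matter. For every large enough constant $\alpha$ there is an infinite such set. For $n$-bit strings the largest size is $O_\alpha(\log^2 n)$, and it is $\Omega(\log n)$ when $n$ is a power of two.
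- For all large $n$ and all $\alpha$, we determine within a constant factor the largest size of a mutually $\alpha$-independent tuple of $n$-bit strings. It is $O(n+\alpha)$, whereas the known bound was exponential in $\alpha$. This answers a question of Zimand.

## 1 Introduction

The simplest Ramsey-type statements depend only on the number of objects. Among $2^\alpha+1$ integers, two agree in their last $\alpha$ binary digits, however large the integers are. We investigate whether algorithmic information behaves in the same way. Does the number of strings in a set, by itself, force one of them to have information about another?

The information in $y$ about $x$ is $I(y:x)=C(x)-C(x\mid y)$. Let $P(n,\alpha)$ be the largest size of a set of $n$-bit strings in which $I(y:x)\le\alpha$ for all distinct $x,y$. Zimand [9] proved that $P(n,\alpha)<2n^32^\alpha$ for large $n$, and that $P(n,\alpha)=\Omega(2^\alpha/n^5)$ for $5\log n\le\alpha\le n$. Chang, Lyuu, Ti and Shen [3] studied sets of $n$-bit strings any $k$ of which have nearly maximal joint complexity, and obtained bounds that match with logarithmic precision. For strings of arbitrary complexity we know of no improvement on [9]. Its upper bound leaves room for an infinite pairwise $O(1)$-independent set.

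We show that there is no such set. Let $P(\alpha)$ be defined like $P(n,\alpha)$, but for strings of arbitrary and possibly different lengths. Our main result is
$$P(\alpha)=\Theta\big(2^{\alpha+\kappa(\alpha)}\big),\qquad \kappa(\alpha)=\max_{n\ge\alpha}K(\alpha\mid n).$$
It follows that any $t$ distinct strings include two with
$$I(y:x)\ge\log t-(1+o(1))\log\log t,$$
and that the coefficient of $\log\log t$ cannot be lowered. For most lengths $n$ the factor $2^{\kappa(\alpha)}$ is not needed, and $P(n,\alpha)=\Theta(2^\alpha)$ for all $\alpha\le n$.

The theorem gives dependency in one direction. At logarithmic precision the direction is immaterial, but here it changes the answer. We construct an infinite sequence in which no string has more than $O(1)$ bits of information about any earlier one. For a large constant $\alpha$, a set of $O_\alpha(\log^2n)$ strings of length $n$ suffices to force dependency in both directions. When $n$ is a power of two, $\Omega(\log n)$ strings are needed. We do not close this gap.

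We also settle the problem left open in the final section of [9], on the size of mutually independent tuples. The answer is a formula in $\alpha$, $C(n)$ and the randomness deficiency of the number $n$. For $\alpha\le n$ it gives $\Theta(n)$ when $n$ is a power of two, and $\Theta(\gamma/\log\gamma)$, with $\gamma=\alpha+\log n$, for most $n$.

The main idea is best seen against the argument of [9]. That argument finds $x$ and $y$ whose shortest programs share a long prefix. To obtain the prefix from $y$, one supplies $C(y)$. This can really cost $\log n-O(1)$ bits, by the theorem of Gács [6] as sharpened by Bauwens and Shen [1]. We avoid the cost by using the enumeration of $x$ as a clock. Enumerate the strings of complexity at most $C(x)$ in blocks. When the block of $x$ is completed, take the best description of $y$ found so far. If the optimal description of $y$ appeared before that of $x$, then we have found it, without being told its length. Blocks that are never completed need a second rule.

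Numbering strings in the order of enumeration is a standard device [7]. The infinite sequence uses the maximal-state idea from Friedberg's maximal set construction [4]. The $\log^2n$ bound uses a binary decomposition of time, as in the method of Bentley and Saxe [2]. The $\log n$ bound combines a game argument in the style of [1, 8] with the energy increment argument of Frieze and Kannan [5].

## 2 Preliminaries

Logarithms are binary and $\alpha$ is a natural number. Constants in asymptotic notation depend only on the universal machines, unless a subscript says otherwise. Fix $c_U$ with $C(x)\le|x|+c_U$ for all $x$. We use the following standard facts [7].

- **(F1)** For every $y$ and $k$, at most $2^k$ strings $x$ have $C(x\mid y)=k$, and fewer than $2^k$ have $C(x\mid y)<k$. The same holds without the condition.
- **(F2)** If sets $L(y,\ell)$ are enumerable uniformly in $y,\ell$ and have size $O(2^\ell)$, then $C(x\mid y)\le\ell+O(1)$ for $x\in L(y,\ell)$. The description is the index of $x$, padded so that its length reveals $\ell$.
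- **(F3)** $C(x\mid y)\le K(z\mid y)+C(x\mid y,z)+O(1)$.
- **(F4)** If $f\ge0$ is lower semicomputable and $\sum_zf(z,y)=O(1)$ uniformly in $y$, then $f(z,y)=O(2^{-K(z\mid y)})$.

The first and third notions below come from [9]. The second describes the independent sets of the graph to which [9] applies Turán's theorem.

**Definition 1.** A set of strings is *pairwise $\alpha$-independent* if $I(y:x)\le\alpha$ for all distinct members $x,y$.

**Definition 2.** A set of strings is *weakly $\alpha$-independent* if $\min\{I(x:y),I(y:x)\}\le\alpha$ for all distinct members $x,y$. The largest size of such a subset of $\{0,1\}^n$ is denoted $W(n,\alpha)$.

**Definition 3.** A tuple $(x_1,\ldots,x_t)$, with repetitions allowed, is *mutually $\alpha$-independent* if $C(x_{\pi(1)}\cdots x_{\pi(t)})\ge\sum_iC(x_i)-\alpha$ for every permutation $\pi$. The largest such $t$ for $n$-bit strings is denoted $M(n,\alpha)$.

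For $n\ge1$ put
$$\lambda=\lfloor\log n\rfloor,\qquad Z_n=n\,2^{-K(n\mid\lambda)}.$$
Thus $\log Z_n$ is the randomness deficiency of $n$ among numbers with the same number of digits. We have $\Omega(1)\le Z_n\le n$, and $Z_n=\Theta(n)$ for powers of two. By Kraft's inequality, $Z_n>D$ for at most a fraction $2/D$ of the $n$ in each interval $[2^\lambda,2^{\lambda+1})$. By "most $n$" we mean those with $Z_n\le D$, for a large constant $D$.

Let $N_k(n)$ be the number of $n$-bit strings of complexity at most $k$.

**Lemma 1.**

(a) $\sum_{k\le n+c_U}N_k(n)2^{-k}=O(Z_n)$. In particular, $\sum_{|x|=n}2^{-C(x)}=O(Z_n)$.

(b) $N_k(n)=O(2^{k-K(n\mid k)})$.

(c) There is a constant $a$ such that $N_{k+a}(n)\ge\min\{2N_k(n),2^n\}$ for all $k,n$.

*Proof.* We have $\sum_nN_k(n)<2^{k+1}$, so (F4) gives (b). Also, the sums in (a) add up to $O(2^\lambda)$ over $n\in[2^\lambda,2^{\lambda+1})$. Dividing by $2^\lambda$ and applying (F4) with condition $\lambda$ gives (a).

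For (c), enumerate all strings of complexity at most $k$. For each one, output two strings of the same length that have not been output before, as long as any remain. There are fewer than $2^{k+2}$ outputs, so (F2) applies. ∎

## 3 Pairwise independent strings

Let the universe $X$ be either $\{0,1\}^*$ or $\{0,1\}^n$. An *event of level $k$* is a pair $(x,k)$ with $x\in X$ and $C(x)\le k$. When $X=\{0,1\}^n$ we use only levels $k\le n+c_U$. List all events effectively, one at a time, without repetition, and uniformly in $n$. Let $N_k<2^{k+1}$ be the number of events of level $k$.

The *final event* of $y$ is $(y,C(y))$, and $\tau(y)$ is the time at which it is listed. The *current event* of $y$ is its event of least level listed so far. From time $\tau(y)$ on, the current event is the final one.

Fix $b\in\mathbb N$ and let $q=2^b$. If an event is preceded by $r$ events of its level, its *color* is $r\bmod q$ and its *block* is $\lfloor r/q\rfloor$. Level, block and color together determine the event. A block *opens* with its first event and *closes* with its $q$-th event, if there is one. Let $k_0$ be the least level with $N_{k_0}\ge q$. If it exists, then $k_0\ge b$.

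**Lemma 2.** There are sets $L(y,k,b)$, enumerable uniformly in $y\in X$, $k$ and $b$, with the following properties.

(i) $L(y,k,b)$ is empty if $N_k<q$. Otherwise it has at most $4N_k/q+(k-k_0+1)$ elements.

(ii) Every $S\subseteq X$ with $|S|\ge3q$ contains distinct $x,y$ with $x\in L(y,C(x),b)$.

*Proof.* We make guesses of the form (block, color). Each guess contributes the string of the level-$k$ event with that block and color, if this event ever appears. Nothing is output until $N_k\ge q$ has been confirmed. There are two rules.

1. Whenever a block of level $k$ opens or closes, guess that block and the color of the current event of $y$, if $y$ has one.
2. For each event $(y,k')$ with $k'\le k$ and $N_{k'}\ge q$, guess its color and the last block of level $k$ that had opened when it was listed, if any.

The condition $N_{k'}\ge q$ is enumerable, so the sets are enumerable. If $N_k\ge q$, level $k$ has at most $2N_k/q$ blocks. Rule 2 makes at most $k-k_0+1$ guesses. This proves (i).

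For (ii), remove from $S$ the strings of complexity less than $k_0$. There are fewer than $q$ of them, so more than $2q$ strings remain. Classify each by the color of its final event and by whether the block of that event closes. Two strings fall in the same class.

Suppose that both blocks close. Name the strings so that $\tau(y)<\tau(x)$. When the block of $x$ closes, the current event of $y$ is final, so Rule 1 finds $x$.

Suppose that neither block closes. Name the strings so that $C(y)\le C(x)$. If the block of $x$ opens at time $\tau(y)$ or later, Rule 1 finds $x$. Otherwise it has opened before $\tau(y)$, and it is the last block of its level. Then Rule 2, applied to the final event of $y$, finds $x$. ∎

The number $\kappa(\alpha)=\max_{n\ge\alpha}K(\alpha\mid n)$ is well defined, since $K(\alpha\mid n)\le K(\alpha)+O(1)$.

**Theorem 1.**

(a) For all $n,\alpha$, we have $P(n,\alpha)=O(2^{\alpha+K(\alpha\mid n)})$.

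(b) If $n\ge2$ is a power of two and $\alpha\le n/4$, then $P(n,\alpha)=\Theta(2^{\alpha+K(\alpha\mid n)})$.

(c) For all $\alpha$, we have $P(\alpha)=\Theta(2^{\alpha+\kappa(\alpha)})$.

*Proof.* We begin with the upper bounds, taking $X=\{0,1\}^*$. A nonempty set $L(y,k,b)$ has $k\ge b$ and size at most $9\cdot2^{k-b}$. By Lemma 2 and (F2), any $3\cdot2^b$ strings include distinct $x,y$ with
$$C(x\mid y,b)\le C(x)-b+O(1).\tag{1}$$

Let $S$ be pairwise $\alpha$-independent, and let $S_h$ consist of the $y\in S$ with $K(\alpha\mid |y|)=h$. Put $b=\alpha+h+c$, for a constant $c$ to be chosen. For $y\in S_h$, a shortest prefix program for $\alpha$ given $|y|$ yields both $\alpha$ and its own length $h$. Hence $K(b\mid y)\le h+2\log c+O(1)$.

If $|S_h|\ge3\cdot2^b$, then (1) and (F3) give distinct $x,y\in S_h$ with
$$C(x\mid y)\le C(x)-\alpha-c+2\log c+O(1).$$
For large $c$ this contradicts independence. Thus $|S_h|=O(2^{\alpha+h})$, which proves (a).

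For arbitrary lengths, fewer than $2^\alpha$ strings are shorter than $\alpha$. All other members of $S$ lie in sets $S_h$ with $h\le\kappa(\alpha)$. Summing the geometric series gives the upper bound in (c).

For the lower bound in (b), choose $k$ uniformly in $\{n/2,\ldots,n-1\}$, choose $v$ uniformly in $\{0,1\}^k$, and put $x=v10^{n-k-1}$. Write $k(x)=k$. Since $n$ is the least power of two exceeding $k$, we have $C(x)\le k(x)+c_0$ for a constant $c_0$. We may assume that $\alpha\ge c_0$, since otherwise one string suffices.

For independent samples $x,y$ and $a\in\mathbb N$, define the lower semicomputable function
$$f(a,n)=2^a\Pr[\,C(x\mid y)<k(x)-a\,].$$
A string $x$ has probability $(2/n)2^{-k(x)}$, and the values $2^a$ with $a<k(x)-C(x\mid y)$ add up to less than $2^{k(x)-C(x\mid y)}$. So by (F1),
$$\sum_af(a,n)\le\mathbb E_y\Big[\frac2n\sum_{x:\,C(x\mid y)<n}2^{-C(x\mid y)}\Big]\le2.$$
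Applying (F4) with $a=\alpha-c_0$ gives $\Pr[I(y:x)>\alpha]=O(2^{-\alpha-K(\alpha\mid n)})$. The probability that $x=y$ is at most $2^{-n/2}$. It satisfies the same bound, because $\alpha\le n/4$ and $K(\alpha\mid n)\le\log n+O(1)$.

Say that two samples conflict if they are equal or one has more than $\alpha$ bits of information about the other. This has probability at most some $p=O(2^{-\alpha-K(\alpha\mid n)})$. Among $m=\lceil1/p\rceil$ samples, the expected number of conflicts is at most $m/2$. Deleting one sample from each conflict leaves, for some outcome, a pairwise $\alpha$-independent set of size at least $1/(2p)$. This proves (b).

Finally, choose $r\ge\alpha$ with $K(\alpha\mid r)=\kappa(\alpha)$ and apply (b) with $n=2^{r+2}$. This gives the lower bound in (c). ∎

The usual bound on $K(\alpha)$ now gives $P(\alpha)=O(2^\alpha\alpha\log^2\alpha)$ for $\alpha\ge2$. In the other direction, $\sum_{\alpha\le n}2^{-\kappa(\alpha)}\le\sum_\alpha2^{-K(\alpha\mid n)}\le1$ for every $n$. Hence $P(\alpha)/2^\alpha$ tends to infinity and is $\Omega(\alpha)$ for infinitely many $\alpha$. These two estimates give the statement about $t$ strings in the Introduction.

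For most lengths, the parameter $b$ does not have to be described.

**Theorem 2.** For every constant $D$, if $Z_n\le D$ and $\alpha\le n$, then $P(n,\alpha)=\Theta_D(2^\alpha)$.

*Proof.* For independent uniform $n$-bit strings, (F1) shows that a conflict has probability $O(2^{-\alpha})$. The deletion argument above gives the lower bound.

For the upper bound take $X=\{0,1\}^n$. If $k_0\le k\le n+c_U$, then Lemma 1(c) gives
$$N_k/q\ge\min\{2^{\lfloor(k-k_0)/a\rfloor},\,2^{n-b}\}.$$
Since $k-k_0\le n-b+c_U$, it follows that $k-k_0+1=O(N_k/q)$. Thus $|L(y,k,b)|=O(N_k2^{-b})$. By Lemma 1(a),
$$\Big|\bigcup_bL(y,\ell+b,b)\Big|=O\Big(2^\ell\sum_{k\le n+c_U}N_k2^{-k}\Big)=O(D2^\ell).$$
Stop the enumeration of this union whenever it reaches that size bound, so that (F2) applies for all $y$. Lemma 2 then shows that any $3\cdot2^b$ strings of length $n$ include distinct $x,y$ with $I(y:x)\ge b-O_D(1)$. Take $b=\alpha+O_D(1)$. ∎

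## 4 Weakly independent strings

In Lemma 2 we were free to choose which of the two strings helps to describe the other. This freedom is essential.

**Theorem 3.** There are a constant $\alpha_0$ and an infinite sequence of distinct strings $x_1,x_2,\ldots$ such that $I(x_j:x_i)\le\alpha_0$ whenever $i<j$.

*Proof.* Fix a standard numbering of the enumerable sets of strings. By (F2), the first $2^k$ elements of the $k$-th set have complexity at most $k+\alpha_0$, for a constant $\alpha_0$.

Let $E$ be an infinite enumerable set, $k$ an index for it, and $S$ the set of its first $2^k$ elements. For $D\subseteq S$, the set
$$E_D=\{y\in E: C(x\mid y)<k\text{ for all }x\in D\}$$
is enumerable. Choose $D$ maximal such that $E_D$ is infinite. By (F1), $D\ne S$, so we can pick $x\in S\setminus D$.

By maximality, only finitely many $y\in E_D$ have $C(x\mid y)<k$. Remove them, and $x$ itself, from $E_D$. The result is an infinite enumerable set $E'\subseteq E$ with $I(y:x)\le\alpha_0$ for all $y\in E'$. Start with $E=\{0,1\}^*$ and iterate. ∎

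When the length is fixed, dependency in both directions still appears in quite small sets. The proof finds a single moment, cheap to describe, at which the current events of both strings are final.

**Theorem 4.** For large $n$ and $\alpha\le\log n$, we have $W(n,\alpha)=O(2^{\alpha+K(\alpha\mid n)}\log^2n)$.

*Proof.* Take $X=\{0,1\}^n$ and use colors modulo $q=2^b$ as before. Put
$$\nu=\lceil\log(n+c_U+1)\rceil,\qquad d=b+\nu,\qquad m=d+\nu+1.$$
There are at most $2^\nu$ levels. On each level $k\ge d$, let every $2^{k-d}$-th event cause a *tick*. The total number $T$ of ticks is less than $2^m$. The *stamp* of an event is the number of ticks caused by earlier events. At most $2^{k-d}$ events of a level $k\ge d$ have the same stamp.

For $k\ge b$, we enumerate a list $L'(y,k,b)$ containing the strings of the following level-$k$ events. Rules 2 and 3 are used only when $k\ge b+m$.

1. For each event $(y,k')$ with $b\le k'<b+m$, take the events with the same color.
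2. For each event of $y$, take the events with the same stamp.
3. For $0\le j<m$ and $i\ge1$, wait for tick number $i2^j$. Take the events with stamp in $[(i-1)2^j,i2^j)$ whose color equals that of the current event of $y$ at this tick, if $y$ has one.

Rule 1 contributes at most $2m2^{k-b}$ strings, and Rule 2 at most $2^\nu2^{k-d}=2^{k-b}$. For fixed $j$, Rule 3 selects one color from each of at most $T$ disjoint runs of consecutive level-$k$ events. It therefore contributes at most $N_k/q+T\le3\cdot2^{k-b}$ strings for each $j$. In total $|L'(y,k,b)|\le6m2^{k-b}$. By (F2), every member $x$ satisfies
$$C(x\mid y,b)\le k-b+\log m+O(1).\tag{2}$$

Consider more than $(m+2)q$ strings, and discard the fewer than $q$ of complexity less than $b$. Classify the others by their final events:

- If the level is less than $b+m$, classify by color.
- If the level is at least $b+m$ and the stamp is $T$, use one single class.
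- Otherwise classify by color and by the highest binary position $j$ in which the stamp differs from $T$.

There are at most $(m+1)q+1$ classes, so two strings $x,y$ share a class. We claim that $x\in L'(y,C(x),b)$ and $y\in L'(x,C(y),b)$. For the first two kinds of class, this follows from Rules 1 and 2. For the third, both stamps lie in $[T'-2^j,T')$, where $T'=2^j\lfloor T/2^j\rfloor\le T$. Tick number $T'$ occurs, and both final events have been listed by then. So Rule 3 applies in both directions.

Now take $b=\alpha+K(\alpha\mid n)+\lceil\log\log n\rceil+c$. Then
$$K(b\mid n)\le K(\alpha\mid n)+2\log c+O(1),\qquad \log m\le\log\log n+\log c+O(1).$$
By (2) and (F3), both $I(x:y)$ and $I(y:x)$ exceed $\alpha$ when $c$ is a large enough constant. Hence $W(n,\alpha)\le(m+2)2^b$. ∎

For the lower bound we need a finite version of the proof of Theorem 3. The next lemma replaces the choice of a maximal $D$. Either we find many strings that do not help one another, or we can pass to a subset whose members all spend short descriptions on the same sets.

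**Lemma 3.** Let $t$ be sufficiently large. Let $X_1,\ldots,X_t$ be nonempty finite sets, with a bipartite graph between $X_i$ and $X_j$ for each $i<j$. Then at least one of the following holds.

(A) There are pairwise nonadjacent $x_i\in X_i$ for at least $t/2$ indices $i$.

(B) There are an index $j$, a set $Y\subseteq X_j$ with $|Y|\ge2^{-32^t}|X_j|$, and sets $A_i\subseteq X_i$ for $i<j$, such that $\sum_{i<j}|A_i|/|X_i|\ge1/24$ and every $y\in Y$ is adjacent to at least a quarter of each $A_i$.

*Proof.* Expectations are over independent uniform $x_i\in X_i$. Let $w_{ij}(x_i,x_j)$ be the indicator of nonadjacency. Given a partition of each $X_i$, let $\bar w_{ij}$ be the average of $w_{ij}$ on each product of two parts. Call a pair *heavy* if $\bar w_{ij}<1/2$, and let $h_{ij}$ be the indicator of this. Set $r_{ij}=1$ on heavy pairs and $r_{ij}=w_{ij}/\bar w_{ij}$ on the others. Thus $0\le r_{ij}\le2$.

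*Choice of the partitions.* Put $\varepsilon=4^{-t}t^{-4}$. We want
$$\big|\mathbb E[(r_{ij}-1)f(x_i)g(x_j)]\big|\le\varepsilon\quad\text{for all }i<j\text{ and all }[0,1]\text{-valued }f,g.\tag{3}$$
Start with the trivial partitions. If (3) fails, then by bilinearity it fails for indicators $f,g$ of two sets. Refine the two partitions by these sets, and let $\bar w'_{ij}$ be the new average.

We have $r_{ij}-1=\phi\cdot(w_{ij}-\bar w_{ij})$, where $\phi\in[0,2]$ is constant on products of old parts. So the expectation in (3) equals $\mathbb E[\phi fg(\bar w'_{ij}-\bar w_{ij})]$. By Cauchy–Schwarz and orthogonality,
$$\mathbb E[(\bar w'_{ij})^2]-\mathbb E[\bar w_{ij}^2]=\mathbb E[(\bar w'_{ij}-\bar w_{ij})^2]>\varepsilon^2/4.$$
No term of $\sum_{i<j}\mathbb E[\bar w_{ij}^2]\le t^2/2$ decreases under refinement. Hence (3) holds after at most $s=2t^2/\varepsilon^2$ steps, and each partition then has at most $2^s$ parts.

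*Counting.* For a set $\mathcal F$ of index pairs, let $R_{\mathcal F}=\prod_{ij\in\mathcal F}r_{ij}$. We show by induction on $|\mathcal F|$ that
$$|\mathbb E R_{\mathcal F}-1|\le2|\mathcal F|4^t\varepsilon\le t^{-2}.$$
To remove a pair $ij$, fix all variables other than $x_i,x_j$. Among the remaining factors, those involving $x_i$ have product at most $2^t$, and so do those involving $x_j$. The product of the factors involving neither has expectation at most $2$, by induction. By (3), removing $r_{ij}$ changes the expectation by at most $2\cdot4^t\varepsilon$, as required.

Let $R$ be the product over all pairs. Since $h_{ab}r_{ab}=h_{ab}$, we can remove the factors $r_{ij}$ with $ij\ne ab$ from $h_{ab}R$ in the same way. The extra factor $h_{ab}\le1$ involves at most one of $x_i,x_j$, so the estimates are unchanged. We obtain
$$\mathbb ER\ge1-t^{-2},\qquad \mathbb E[h_{ab}R]\le\mathbb Eh_{ab}+t^{-2}.$$

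*The two cases.* Suppose that $\sum_{i<j}\mathbb Eh_{ij}\le t/4$. Then some tuple with $R>0$ has at most $(t/4+1/2)/(1-t^{-2})\le t/2$ heavy pairs. Its other pairs are nonadjacent, because $R>0$. Deleting one member of each heavy pair gives (A).

Otherwise, some $j$ has $\sum_{i<j}\mathbb Eh_{ij}>1/4$. For a part $B$ of $X_j$, let $A_i(B)$ be the union of the parts of $X_i$ that form heavy pairs with $B$. For $y\in B$, let $H(y)$ be the set of $i<j$ such that $y$ is adjacent to at least a quarter of $A_i(B)$.

If $A_i(B)$ is nonempty, the edge density between it and $B$ exceeds $1/2$. So $i\in H(y)$ for at least a third of the $y\in B$. Consequently, the quantity
$$\sum_{i\in H(y)}|A_i(B)|/|X_i|,\qquad\text{where } B\ni y,$$
has mean at least $1/12$ over $y\in X_j$. It is at most $t$, so it is at least $1/24$ for at least a fraction $1/(24t)$ of $X_j$.

Among these $y$, let $Y$ be a largest set with the same $B$ and the same $H(y)$. Its density is at least $2^{-s-t}/(24t)\ge2^{-32^t}$, because $s=2t^{10}16^t$ and $t$ is large. Taking $A_i=A_i(B)$ for $i\in H(y)$, and $A_i=\emptyset$ otherwise, gives (B). ∎

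**Theorem 5.** There is a constant $\alpha_1$ such that $W(n,\alpha_1)=\Omega(\log n)$ for powers of two $n$.

*Proof.* Assume that $n$ is large and put $t=\lfloor(\log n)/8\rfloor$. We describe an algorithm with input $n$. It maintains sets $S_1,\ldots,S_t\subseteq\{0,1\}^n$ of sizes $2^{k_1},\ldots,2^{k_t}$, and we call $k_i$ the level of $S_i$. It also enumerates upper bounds on conditional complexity. Say that $y$ *hits* $x\in S_i$ once $C(x\mid y)<k_i-10$ has been discovered.

For $i<j$ the algorithm keeps sets $D_{ij}\subseteq S_i$, subject to two invariants:

- $D_{i,i+1}\subseteq\cdots\subseteq D_{it}$.
- Every $y\in S_j$ hits at least a quarter of $D_{ij}$.

By (F1), these imply $|D_{ij}|\le|S_i|/256$. Initially $S_i$ consists of the first $2^{n-i}$ strings, and all $D_{ij}$ are empty.

Let $X_i=S_i\setminus D_{it}$ for $i<t$, and let $X_t=S_t$. For $i<j$, join $x\in X_i$ to $y\in X_j$ if $y$ hits $x$. The algorithm tests (A) by exhaustive search after each step of the enumeration. Whenever (A) fails, it finds $j$, $Y$ and the $A_i$ as in (B), and makes the following *move*.

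Let $k$ be the least level used so far, so that $|Y|\ge2^{k-32^t-1}$. Replace $S_j,\ldots,S_t$ by subsets of $Y$ of levels $k-32^t-1,\ k-32^t-2,\ldots$. For $i<j\le j'$, set $D_{ij'}$ equal to the union of $A_i$ and the old $D_{ij}$. For $j\le i<j'$, set $D_{ij'}=\emptyset$. This preserves the invariants, because $Y$ is contained in the old $S_j$ and $A_i$ is disjoint from the old $D_{ij}$.

To count the moves, put $\Phi_j=\sum_{i<j}|D_{ij}|/|S_i|$. The integers $\lfloor32\Phi_1\rfloor,\ldots,\lfloor32\Phi_t\rfloor$ form a nondecreasing sequence in $\{0,\ldots,t\}$. A move at $j$ leaves $\Phi_1,\ldots,\Phi_{j-1}$ unchanged and raises $\Phi_j$ by at least $\frac{255}{256}\cdot\frac1{24}>\frac1{32}$. So the sequence increases lexicographically, and there are at most $\binom{2t}{t}\le4^t$ moves. All levels used are therefore at least $n-t-4^t(32^t+t)>n/2$.

Each level $k$ is used for only one set, and $k$ determines $n$, as the least power of two exceeding it. Running the algorithm and applying (F2) gives $C(x)\le k_i+O(1)$ for $x\in S_i$.

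After the last move, all true inequalities between members of the final sets are eventually discovered, and (A) still holds. We obtain at least $t/2$ strings $x_i\in S_i$ with $C(x_i\mid x_j)\ge k_i-10$ for $i<j$. They are distinct because $k_i>n/2$, and they satisfy $I(x_j:x_i)=O(1)$ for $i<j$. ∎

## 5 Mutually independent strings

The bound in [9] is $M(n,\alpha)\le\mathrm{poly}(n)2^\alpha$, for $\alpha>7\log n+6$. The true size is governed by two competing effects. Sorting $t$ distinct strings saves about $\log t!$ bits. On the other hand, each string carries about $\log Z_n$ bits in the value of its own complexity, and these bits are not counted in $\sum_iC(x_i)$.

**Theorem 6.** For all sufficiently large $n$ and all $\alpha$, with $\gamma=\alpha+\log n$,
$$M(n,\alpha)=\Theta\left(Z_n+\frac{\gamma}{\log(2+\gamma/Z_n)}+\frac{\alpha}{C(n)}\right).$$

*Proof.* Write $Z=Z_n$ and $F(\beta)=Z+\beta/\log(2+\beta/Z)$. The function $F$ is increasing, and $F(4\beta)\le4F(\beta)$. Let $\mu=\min_{|x|=n}C(x)=C(n)+O(1)$, which tends to infinity with $n$.

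*Upper bound.* Consider a mutually $\alpha$-independent tuple with $t$ entries. Suppose that it has $u$ distinct entries, whose complexities add up to $s$. By Lemma 1(a), the number of $u$-element sets of $n$-bit strings with total complexity at most $s$ is at most
$$\frac{2^s}{u!}\Big(\sum_{|x|=n}2^{-C(x)}\Big)^u\le2^s(cZ/u)^u,$$
for a constant $c$. These sets are enumerable given $n,u,s$.

Let $w$ be the concatenation of the tuple in sorted order. We can describe $w$ by $n,t,u,s$, by $t$ bits for the multiplicities, and by the index of the set. The four numbers take $O(\log(nt))\le t+O(\log n)$ bits. Thus
$$s+(t-u)\mu-\alpha\le C(w)\le s-u\log\frac{u}{cZ}+2t+O(\log n),$$
which gives
$$u\log\frac{u}{4cZ}+(t-u)(\mu-2)\le O(\gamma).\tag{4}$$

The second term in (4) is nonnegative. Therefore either $u\le4cZ\sqrt{2+\gamma/Z}$ or $u=O(\gamma/\log(2+\gamma/Z))$. In both cases $u=O(F(\gamma))$.

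The first term in (4) is at least $-4cZ$, so $t-u=O((Z+\gamma)/C(n))$. It remains to note that $(\log n)/C(n)=O(Z)$. This is clear if $C(n)\ge\frac14\log n$. Otherwise $K(n\mid\lambda)\le\frac12\log n+O(1)$, and so $Z=\Omega(\sqrt n)$.

*Lower bound.* A single string is mutually $\alpha$-independent, and so are $\lfloor\alpha/\mu\rfloor$ copies of a string of complexity $\mu$. Hence $M(n,\alpha)=\Omega(1+\alpha/C(n))$. We now show that $M(n,\alpha)=\Omega(F(\gamma))$.

Let $p$ be a shortest prefix program for $n$ given $\lambda$. Truncate it, if necessary, to a string $p'$ of length at most $\lambda-1$. This removes $O(1)$ bits. Let $J$ be the interval of $\lambda$-bit numbers whose binary expansion begins with $1p'$. Its size is $z=\Theta(Z)$.

Put $\sigma=3\cdot2^{\lambda-1}-1$ and $J'=\{\sigma-k:k\in J\}$. The numbers in $J'$ arise from those in $J$ by complementing all bits except the first. Every $k\in J\cup J'$ is less than $n$ and determines $n$ with $O(1)$ extra bits. So, for a constant $c_1$, every string $v10^{n-k-1}$ with $|v|=k\in J\cup J'$ has complexity at most $k+c_1$.

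Let $t\ge2$ be even. Consider tuples of such strings in which the first $t/2$ parameters $k_i$ lie in $J$ and the others lie in $J'$. The sum $\sum_ik_i$ is within $t(z-1)/2$ of $t\sigma/2$, so it takes at most $tz$ values. Some value $s$ is therefore attained by at least $2^sz^{t-1}/t$ tuples of strings.

If one of these tuples is not mutually $\alpha$-independent, then some rearrangement of it has a concatenation $w$ with $C(w)<s+c_1t-\alpha$. Each $w$ arises from at most $t!$ tuples. The number of possible $w$ is at most $2^{s+c_1t-\beta}$ with $\beta=\alpha$.

In the special case where $\alpha\le\log n$ and $Z\le\log n$, we can instead take $\beta=\frac12\log n$, provided that $t\le\log n$. To see this, let $s'=s+c_1t$. Given $\lambda$, both $t$ and $s'$ can be described with $O(\log\log n)$ bits. Hence
$$K(nt\mid s')\ge K(n\mid\lambda)-O(\log\log n)\ge\log n-O(\log\log n).$$
By Lemma 1(b), at most $2^{s'-\beta}$ strings of length $nt$ have complexity at most $s'$, when $n$ is large.

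With $\beta$ chosen in this way, $F(\gamma)=O(F(\beta))$. Indeed, $\gamma\le4\beta$ in the special case and when $\alpha>\log n$. In the remaining case $\alpha\le\log n<Z$, and $F(\gamma)\le3Z$.

A mutually $\alpha$-independent tuple exists if $z^{t-1}/t>t!\,2^{c_1t-\beta}$. Since $t!\le t^{t-1}$, it suffices that
$$(t-1)\log(c_2t/Z)<\beta,\tag{5}$$
for a suitable constant $c_2$. We check (5) for every even $t$ with $2\le t\le\eta F(\beta)$, where $\eta>0$ is a small constant. In the special case such a $t$ is also at most $\log n$.

If $\beta\le Z$, then $t\le2\eta Z$ and the left side of (5) is negative. If $\beta>Z$, then $t\le3\eta\beta/\log(2+\beta/Z)$ and $c_2t/Z\le\beta/Z$. The left side is then at most $3\eta\beta<\beta$. Together with $M(n,\alpha)\ge1$, this gives $M(n,\alpha)=\Omega(F(\beta))=\Omega(F(\gamma))$. ∎

Since $Z_n\le n$, we always have $M(n,\alpha)=O(n+\alpha)$ for large $n$. For $\alpha\le n$, the theorem gives $\Theta(n)$ when $n$ is a power of two, and $\Theta_D(\gamma/\log\gamma)$ when $Z_n\le D$. In particular, for most $n$ the largest mutually $0$-independent tuple has $\Theta(\log n/\log\log n)$ entries.

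## 6 Final remarks

The three notions of independence depend on the length in different ways. Pairwise independent sets have a size bound that does not involve the length. For constant $\alpha$, the largest mutually independent tuples range in size from $\Theta(\log n/\log\log n)$ to $\Theta(n)$, according to the randomness of $n$. Weakly independent sets can be infinite, but they contain only polylogarithmically many strings of each length $n$.

Our bounds for weak independence are not tight. For large constant $\alpha$ and $n$ a power of two, the order of $W(n,\alpha)$ lies between $\log n$ and $\log^2n$. The proof of Theorem 5 is limited both by its $4^t$ moves and by the $2^{O(t)}$ levels lost in each application of Lemma 3. Determining the correct order remains open.
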